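\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Rp}{\mathbb{R}^{\geq 0}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gall}{\G_{\mathrm{all}}}
\newcommand{\Gdia}{\G_{\Diamond}}
\newcommand{\Gfin}{\G_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\HR}{\mathrm{HR}}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\title{Total Reward and the Limits of Memoryless Determinacy in Countable Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Memoryless Determinacy}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study turn-based stochastic games between a maximizer $\Box$ and a minimizer $\Diamond$ on countable, partially colored graphs. The payoff is a non-negative Borel function of the sequence of colors. Br\'azdil, Ku\v{c}era, and Novotn\'y proved that $\Diamond$-finitely-branching games with the total reward payoff have a value in memoryless strategies. We prove a converse. Suppose that finiteness of the payoff does not depend on finite prefixes. Then all these games have a value in memoryless randomized strategies \emph{if and only if} the payoff is, up to an additive constant, a total reward in which each color rescales later rewards by a fixed non-negative factor. For bounded payoffs, we obtain exact classifications for finitely-branching and for general games as well. In each of the three classes, memoryless $\eps$-optimal strategies then suffice for one player iff they suffice for both. Further, \emph{every} non-constant bounded prefix-independent payoff requires infinite memory in some finitely-branching game. Finally, over finitely many colors, we characterize by finite automata the bounded payoffs for which bounded memory suffices in finitely-branching games and in general games.
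\end{abstract}

\section{Introduction}

Stochastic games on infinite graphs describe systems that combine control, an adversarial environment, and chance with an unbounded data structure, such as a stack or a counter. Each vertex is owned by Player~$\Box$, by Player~$\Diamond$, or by chance, and its owner selects the next vertex. The resulting run produces an infinite sequence of \emph{colors}, which is evaluated by a \emph{payoff function}~$f$. Player~$\Box$ wants the expectation of $f$ to be large, and Player~$\Diamond$ wants it to be small.

An unrestricted strategy is history-dependent and randomized (HR). The simplest strategies look only at the current vertex, and they are either randomized (MR) or deterministic (MD). A class of games is \emph{$T$-determined}, for a strategy type $T$, if
\begin{equation}\label{eq-det}
 \sup_{\sigma\in T_\Box}\,\inf_{\pi\in T_\Diamond}\Exp^{\sigma,\pi}_v[f]
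 \quad=\quad
 \inf_{\pi\in T_\Diamond}\,\sup_{\sigma\in T_\Box}\Exp^{\sigma,\pi}_v[f]
\end{equation}
holds at every vertex $v$ of every game in the class. HR-determinacy asks very little of~$f$. It holds for all bounded Borel payoffs \cite{Martin,MS}, and the underlying theorem on Blackwell games has been extended to payoffs bounded on one side \cite{AFPSS}. Memoryless determinacy is more fragile. For the total accumulated reward, Br\'azdil, Ku\v{c}era, and Novotn\'y \cite{BKN} showed that it holds if every vertex of Player~$\Diamond$ has finitely many successors, and that it fails in general.

Later work on countable games and Markov decision processes has found the memory requirements of many particular objectives, including reachability \cite{KMST}, B\"uchi \cite{KMST-Buchi}, parity \cite{KMSW}, and mean payoff \cite{MM}. In this paper, the payoff function is the unknown: \emph{for which $f$ does \eqref{eq-det} hold with memoryless strategies?} On infinite graphs without chance, questions of this kind lead to parity and $\omega$-regular conditions \cite{CN,BRV}. On finite graphs with chance, there is a large supply of payoffs with memoryless optimal strategies (see, e.g., \cite{GK}). We show that with both infinite graphs and chance, essentially nothing but the payoff of \cite{BKN} survives.

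The answer is stated in terms of \emph{weighted total rewards}. Give each color $c$ a reward $r(c)\geq0$ and a factor $\lambda(c)\geq 0$, and put
\begin{equation}\label{eq-acc}
 \Acc_{r,\lambda}(x_0x_1\cdots)\quad=\quad\sum_{n=0}^\infty\lambda(x_0)\cdots\lambda(x_{n-1})\cdot r(x_n).
\end{equation}
The total accumulated reward is the case $\lambda\equiv1$.

\textbf{Our contribution:} All games are countable and all payoffs are non-negative and Borel. A game may contain uncolored vertices, provided that every run produces infinitely many colors. Strategies may depend on the initial vertex and on the permitted error $\eps>0$. For \emph{memoryless} strategies, we prove the following:
\begin{itemize}
\item Let $f$ be possibly unbounded, and suppose that its finiteness does not depend on finite prefixes. Then $\Diamond$-finitely-branching games are MR-determined iff $f=a+\Acc_{r,\lambda}$ for some $a,r,\lambda$. They are MD-determined iff, in addition, we can choose $r(c)>0$ whenever $\lambda(c)>1$.
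\item Let $f$ be bounded. Then MD- and MR-determinacy coincide. They hold for finitely-branching games iff $f=a\pm\Acc_{r,\lambda}$ with $\lambda\leq1$, and for all games iff $f=a+\Acc_{r,\lambda}$ with $\sup\lambda<1$. In each of the three classes of games, if one player can always play $\eps$-optimally without memory, then so can the other.
\end{itemize}
For strategies \emph{with memory} and bounded $f$, we obtain these results:
\begin{itemize}
\item If $f$ is prefix-independent and not constant, then each player needs infinite memory to play $\eps$-optimally in some finitely-branching game.
\item Over finitely many colors, a fixed amount of memory suffices in all finitely-branching games iff $f$ is computed by a \emph{weak reward automaton}. For a winning condition, this means that it is recognized by a deterministic weak automaton. For general games, we determine the exact number of memory modes.
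\end{itemize}

The closest earlier classification is due to Kozachinskiy \cite{Koz}: a \emph{continuous} payoff with positional optimal strategies in finite Markov decision processes is a multi-discounted sum. Our first step is an affine recursion for $f$ of the same kind as his, an idea that goes back to stationary utility theory \cite{Koopmans,Epstein}. Without continuity, the recursion says little, since every prefix-independent payoff satisfies it. The main task is therefore to rule out an arbitrary Borel dependence on the tail of a run. For this we use a variant of the Big Match on the positive integers \cite{NR,KMST}, a reachability game of Kiefer, Mayr, Shirmohammadi, and Totzke \cite{KMST}, and a Baire category argument that embeds the latter game into an unknown payoff. The positive results build on the Bellman operator method of \cite{BKN} and the one-bit strategies of \cite{KMST}.

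\section{Preliminaries}

We write $\Rp$ for the non-negative reals and put $0\cdot\infty=0$. Fix a non-empty set $C$ of \emph{colors}. For $x=x_0x_1\cdots\in C^\omega$, let $x_{<n}$ be its prefix of length $n$ and $x_{\geq n}$ the remaining suffix. The set $C^\omega$ carries the product of discrete topologies.

A \emph{payoff function} is a map $f:C^\omega\to[0,\infty]$ that is Borel on $D^\omega$ for every countable $D\subseteq C$. Its \emph{residual} by $u\in C^*$ is $f^u(x)=f(ux)$. We call $f$ \emph{prefix-independent} if $f^u=f$ for all $u$, and \emph{proper} if $f(ux)=\infty\Leftrightarrow f(x)=\infty$ for all $u,x$. All real-valued payoffs are proper, and so is the total accumulated reward. We say that $f$ is \emph{normalized} if $\inf f=0$ and $\sup f=1$. Every non-constant bounded $f$ is normalized by a unique increasing affine map. Given $\lambda:C\to\Rp$, let $\Lambda(u)$ be the product of $\lambda$ over the letters of~$u$.

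\begin{definition}
A \emph{game} $G$ consists of a countable set $V=V_\Box\uplus V_\Diamond\uplus V_\bigcirc$ of vertices, a transition relation in which every vertex has a successor, a positive probability distribution on the outgoing transitions of each \emph{stochastic} vertex $v\in V_\bigcirc$, and a partial coloring of $V$ by $C$. Uncolored vertices are called \emph{blank}. Every run (infinite path) must visit colored vertices infinitely often.
\end{definition}

The payoff of a run is the value of $f$ on its sequence of colors. We write $\Gall$ for the class of all games, $\Gdia$ for the \emph{$\Diamond$-finitely-branching} games, where each vertex of $V_\Diamond$ has finitely many successors, and $\Gfin$ for the \emph{finitely-branching} games, where every vertex does. Blank vertices allow several decisions to be taken between two colors. Our counterexamples use them, and their vertices are blank unless stated otherwise.

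A \emph{lottery} is a finitely supported distribution $\mu$ on $C^\omega$, and $f(\mu)$ denotes its \emph{mean} payoff. In a game, a word is represented by a path of stochastic vertices that spells it, and a lottery by a stochastic vertex leading to such paths. Every number between two finite values of $f$ is the mean of a lottery.

\paragraph{\bfseries Strategies.}
An HR strategy of a player maps each finite path ending in one of his vertices to a distribution on the outgoing transitions. It is MR if it depends only on the last vertex, and MD if it also uses only Dirac distributions. The strategies of type $T$ form the sets $T_\Box$ and $T_\Diamond$. Strategies $\sigma,\pi$ and an initial vertex $v$ induce the usual probability measure on runs, with expectation $\Exp^{\sigma,\pi}_v$.

A \emph{$k$-mode strategy} has a set $M$ of $k$ modes and an initial distribution on $M$. Its (randomized) move depends on the current vertex and mode. Each transition of the game updates the mode by a stochastic $M\times M$ matrix assigned to that transition. The opponent does not observe the mode. A \emph{finite-memory} strategy is a $k$-mode strategy for some~$k$. Such strategies are equivalent to HR strategies.

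\paragraph{\bfseries Determinacy, sufficient strategies.}
A class $\G$ is \emph{$T$-determined} for $f$ if \eqref{eq-det} holds at every vertex of every $G\in\G$. The common quantity is the \emph{$T$-value}. Strategies of type $T$ \emph{suffice for Player~$\Box$} in $\G$ if
\[
 \sup_{\sigma\in T_\Box}\,\inf_{\pi\in\HR_\Diamond}\Exp^{\sigma,\pi}_v[f]
 \quad=\quad
 \sup_{\sigma\in\HR_\Box}\,\inf_{\pi\in\HR_\Diamond}\Exp^{\sigma,\pi}_v[f]
\]
for all such vertices, and symmetrically for Player~$\Diamond$. For bounded $f$, the HR-value exists \cite{Martin,MS}, so this says that there are $\eps$-optimal strategies of type $T$ for all $\eps>0$. Statements about bounded $f$ have \emph{duals}, obtained by exchanging the players and replacing $f$ with $\sup f-f$.

We use three known results. They do not involve colors.

\begin{fact}[Ornstein \cite{Ornstein}]\label{f-orn}
Consider a game with $V_\Diamond=\emptyset$, a target set, and an initial vertex.
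\begin{itemize}
\item[a)] Let each target carry a reward in $[0,1]$, and let a run earn the reward of its first target, or $0$ if there is none. Then MD strategies come arbitrarily close to the optimal expected reward.
\item[b)] If some strategy reaches the target set almost surely, then some MD strategy does.
\end{itemize}
\end{fact}

\begin{fact}[{\cite[Theorems 2 and 6]{KMST}}]\label{f-kmst}
\begin{itemize}
\item[a)] There is a game $H$ with an initial vertex $h_0$ and a target set $R$ such that every vertex of Player~$\Box$ has at most two successors, and he has a strategy reaching $R$ almost surely against every opponent. However, for every $\eps>0$ and every strategy of his that uses only a step counter and finite private memory, Player~$\Diamond$ can keep the probability of reaching $R$ at most~$\eps$.
\item[b)] In every finitely-branching reachability game and for every $\eta>0$, Player~$\Box$ has a deterministic $2$-mode strategy which, started in its initial mode, is $\eta$-optimal from every vertex.
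\end{itemize}
\end{fact}
Item a) covers random initial modes, because these can be simulated with one extra mode.

\begin{fact}[{\cite{MY}; \cite[Theorem 4.2]{FS}}]\label{f-sub}
In a finitely-branching game with a bounded Borel payoff on runs, for every $\eta>0$, Player~$\Box$ has a strategy that is $\eta$-optimal in the subgame following each finite path.
\end{fact}

\section{Results}

The first theorem extends the memoryless determinacy result of \cite{BKN} and gives its converse.

\begin{theorem}\label{t-unb}
Let $f$ be a proper payoff function. The following are equivalent:
\begin{itemize}
\item[(i)] $\Gdia$ is MR-determined;
\item[(ii)] MR strategies suffice for Player~$\Diamond$ in $\Gdia$;
\item[(iii)] $f=a+\Acc_{r,\lambda}$ for some $a\in[0,\infty]$ and $r,\lambda:C\to\Rp$.
\end{itemize}
Further, $\Gdia$ is MD-determined iff (iii) holds for some $r,\lambda$ such that $r(c)>0$ whenever $\lambda(c)>1$.
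\end{theorem}

Factors above $1$ do occur naturally. For $C=\Rp$, the exponential utility $\exp(\sum_n x_n)$ equals $1+\Acc_{r,\lambda}(x)$ with $\lambda(c)=e^c$ and $r(c)=e^c-1$. For bounded payoffs, we can treat all three classes of games.

\begin{theorem}\label{t-bnd}
Let $f$ be a bounded payoff function and $\G\in\{\Gfin,\Gdia,\Gall\}$. The following are equivalent:
\begin{itemize}
\item[(i)] $\G$ is MD-determined;
\item[(ii)] $\G$ is MR-determined;
\item[(iii)] MR strategies suffice for Player~$\Box$ in $\G$;
\item[(iv)] MR strategies suffice for Player~$\Diamond$ in $\G$;
\item[(v)] MD strategies suffice for both players in $\G$;
\item[(vi)] there are $a\in\Rp$, $r:C\to\Rp$, and $\lambda:C\to[0,1]$ such that
\[
\begin{array}{ll}
 f=a+\Acc_{r,\lambda}\ \text{ or }\ f=a-\Acc_{r,\lambda}\qquad&\text{if }\G=\Gfin,\\
 f=a+\Acc_{r,\lambda}&\text{if }\G=\Gdia,\\
 f=a+\Acc_{r,\lambda}\ \text{ and }\ \sup\lambda<1&\text{if }\G=\Gall.
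\end{array}
\]
\end{itemize}
\end{theorem}

Payoffs that depend only on the tail of a run are not helped by finite memory either, even if its size may depend on the game and on~$\eps$.

\begin{theorem}\label{t-tail}
Let $f$ be a bounded, prefix-independent, non-constant payoff function. Then finite-memory strategies suffice for neither player in $\Gfin$.
\end{theorem}

To describe the effect of bounded memory, we let $r$ and $\lambda$ depend on the state of an automaton.

\begin{definition}
Let $C$ be finite. A \emph{weak reward automaton} $\A$ consists of a finite set $Q$, a state $q_0\in Q$, and maps $\Delta:Q\times C\to Q$, $\ r,\lambda:Q\times C\to[0,1]$, and $\tau:Q\to[0,1]$, where $r+\lambda\leq1$. A transition $(q,c)$ is \emph{neutral} if $\lambda(q,c)=1$, and $\tau$ must be constant on every cycle of neutral transitions. For $x\in C^\omega$, put $q_{n+1}=\Delta(q_n,x_n)$, $\Lambda_n=\prod_{i<n}\lambda(q_i,x_i)$, and
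\[
 \A(x)\quad=\quad\sum_{n=0}^\infty\Lambda_n\, r(q_n,x_n)+\lim_{n\to\infty}\Lambda_n\,\tau(q_n).
\]
We say that $\A$ \emph{computes} $f$ if $f=a+b\cdot\A$ for some reals $a$ and $b\geq0$.
\end{definition}

The limit exists, because either $\Lambda_n\to0$, or both $\Lambda_n$ and $\tau(q_n)$ are eventually constant. Replacing $r$ with $1-r-\lambda$ and $\tau$ with $1-\tau$ turns $\A(x)$ into $1-\A(x)$, so the notion is self-dual.

\begin{theorem}\label{t-mem}
Let $C$ be finite and $f$ a bounded payoff function.
\begin{itemize}
\item[a)] If $k$-mode strategies suffice for one player in $\Gfin$, then $f$ is computed by a weak reward automaton with at most $k$ states. If $f$ is computed by such an automaton, then $3k$-mode strategies suffice for both players in $\Gfin$.
\item[b)] In $\Gall$, $k$-mode strategies suffice for one player iff they suffice for both, iff $f$ is computed by a weak reward automaton with at most $k$ states and no neutral cycle.
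\item[c)] Finite-memory strategies suffice for both players in $\Gall$ iff $f$ is continuous.
\end{itemize}
\end{theorem}

In a), $3k$ cannot be replaced with $k$. Let $C=\{0,+,-\}$, and let $f$ be $1$ or $0$ according to whether the first non-zero color is $+$ or $-$, with $f(0^\omega)=1/2$. One state computes $f$, but memory is needed by Lemma~\ref{l-match} below.

Recall that a deterministic B\"uchi automaton is \emph{weak} if no cycle contains both an accepting and a rejecting state.

\begin{corollary}\label{c-weak}
Let $C$ be finite and $f$ the indicator of a Borel set $W\subseteq C^\omega$. There is $k$ such that $k$-mode strategies suffice for one player (equivalently, for both players) in $\Gfin$ iff $W$ is recognized by a deterministic weak automaton.
\end{corollary}

We now turn to the proofs, beginning with the positive parts of Theorems~\ref{t-unb} and~\ref{t-bnd}. The next lemma is proved in Appendix~\ref{a-pos}.

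\begin{lemma}\label{l-pos}
Let $f=\Acc_{r,\lambda}$ for some $r,\lambda:C\to\Rp$.
\begin{itemize}
\item[a)] $\Gdia$ is HR-determined. In this class, Player~$\Diamond$ has optimal MD strategies, and MR strategies suffice for Player~$\Box$. If $r(c)>0$ whenever $\lambda(c)>1$, then MD strategies suffice for Player~$\Box$.
\item[b)] If $r$ is bounded and $\sup\lambda<1$, then MD strategies suffice for both players in $\Gall$.
\end{itemize}
\end{lemma}

For the converse, we need counterexamples that refute several properties at once. A game with an initial vertex $v$ is a \emph{gap} if there are reals $\alpha<\beta$ such that
\begin{itemize}
\item[(G1)] for every $\sigma\in\MR_\Box$ there is $\pi\in\MD_\Diamond$ with $\Exp^{\sigma,\pi}_v[f]\leq\alpha$;
\item[(G2)] for every $\pi\in\MR_\Diamond$ there is $\sigma\in\MD_\Box$ with $\Exp^{\sigma,\pi}_v[f]\geq\beta$.
\end{itemize}
It is a \emph{$\Box$-gap} if some HR strategy of Player~$\Box$ secures at least $\beta$ against all HR strategies, and a \emph{$\Diamond$-gap} if some HR strategy of Player~$\Diamond$ secures at most $\alpha$. In a gap, $v$ has neither an MD-value nor an MR-value. A $\Box$-gap also shows that MR strategies do not suffice for Player~$\Box$, and similarly for Player~$\Diamond$.

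We start with an observation from linear algebra.

\begin{lemma}\label{l-lin}
Let $g,h$ be real functions on a set $X\subseteq C^\omega$, with $g$ non-constant. Either $h=r+\lambda g$ for some reals $r$ and $\lambda\geq0$, or there are lotteries $\mu,\nu$ on $X$ with $g(\mu)>g(\nu)$ and $h(\mu)<h(\nu)$.
\end{lemma}
\begin{proof}
View $g,h$ as linear functionals on the finitely supported signed measures on $X$ of total mass $0$. Then $g\neq0$. If $h=\lambda g$ on this space with $\lambda\geq0$, then $h-\lambda g$ is constant on~$X$. Otherwise $g>0>h$ at some such measure, which is a positive multiple of a difference $\mu-\nu$ of lotteries. \qed
\end{proof}

\begin{lemma}\label{l-aff}
Let $f$ be proper with at least two finite values, and put $g=f-\inf f$. Either $\Gfin$ contains both a $\Box$-gap and a $\Diamond$-gap, or there are $r,\lambda:C\to\Rp$ with
\begin{equation}\label{eq-rec}
 g(cx)=r(c)+\lambda(c)\,g(x)\qquad\text{whenever }g(x)<\infty.
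\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l-lin} to $g$ and $g^c$ on the set where $g$ is finite. If the first alternative holds for all $c$, we get \eqref{eq-rec}, and $r(c)\geq0$ because $\inf g=0$. So, suppose that $f(\mu)>f(\nu)$ and $f^c(\mu)<f^c(\nu)$, all four numbers being finite.

Let $s\in V_\Box$ offer a choice between $\mu$ and $\nu$, and let $z\in[-1,1]$ be the probability of choosing $\mu$ minus that of choosing $\nu$. Entering $s$ directly (route~1) yields $a_1+b_1z$, and entering it through a vertex of color $c$ (route~2) yields $a_2-b_2z$, where $b_1,b_2>0$. Fix $m$ strictly between two finite values of $f$. For $i\in\{1,2\}$ and $d\in\{-\frac12,0,\frac12\}$, let $e_{i,d}$ be a stochastic vertex that takes route~$i$ with probability $\kappa/b_i$, and otherwise enters a lottery of mean
\[
 (m+\kappa d-\kappa a_i/b_i)\,/\,(1-\kappa/b_i).
\]
These lotteries exist if $\kappa>0$ is small. The expected payoffs from $e_{1,d}$ and $e_{2,d}$ are $m+\kappa(d+z)$ and $m+\kappa(d-z)$. The initial vertex $v\in V_\Diamond$ has successors $e_{1,0}$, $e_{2,0}$, and $t$, where $t\in V_\Box$ has successors $e_{1,-1/2}$ and $e_{2,-1/2}$.

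Against an MR strategy, some choice at $v$ yields at most $m+\kappa\min\{-|z|,|z|-\frac12\}\leq m-\kappa/4$. Now consider the MD strategies $(e_{1,-1/2},\mu)$ and $(e_{2,-1/2},\nu)$. Their average payoffs against the three choices at $v$ are $m$, $m$, and $m+\kappa/2$. Hence, against any $\pi$, one of them yields at least~$m$. Choosing $\mu$ after route~1 and $\nu$ after route~2 secures at least $m$ against all $\pi$. This is a $\Box$-gap. Exchanging the players and using $d=\frac12$ instead of $d=-\frac12$ gives a $\Diamond$-gap. \qed
\end{proof}

\begin{lemma}\label{l-lsc}
If $f$ is not lower semicontinuous, then $\Gdia$ contains a $\Diamond$-gap in which finite-memory strategies do not suffice for Player~$\Diamond$.
\end{lemma}
\begin{proof}
There are reals $0\leq\alpha<b$ and words $x,z^{(0)},z^{(1)},\ldots$ with $f(x)\geq b$ and $f(x_{<n}z^{(n)})\leq\alpha$ for all $n$. Take the game $H$ of Fact~\ref{f-kmst}~a), exchange the players, and add a step counter to the vertices. For $h\notin R$, the vertex $(h,n)$ has color $x_n$ and successors $(h',n+1)$ as in $H$. For $h\in R$, it is blank and leads to the word $z^{(n)}$. Start at $(h_0,0)$. Runs reaching $R$ pay at most $\alpha$, and all others pay $f(x)$.

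Player~$\Diamond$ can reach $R$ almost surely, so he secures $\alpha$. Against a fixed MR strategy, he can do so with an MD strategy by Fact~\ref{f-orn}~b). This gives (G1).

Choose $\eps>0$ with $\beta=(1-\eps)b>\alpha$. A finite-memory strategy $\pi$ is a strategy in $H$ with a step counter and finite memory. Hence, Player~$\Box$ can make the probability of reaching $R$ arbitrarily small and obtain at least~$\beta$. Suppose that $\pi$ is MR, and let $p(h,n)$ be the infimum of this probability from $(h,n)$. Let Player~$\Box$ move from $(h,n)$ to a successor where $p$ is at most $p(h,n)+\eps2^{-n-1}$. Under this MD strategy, $p(h,n)+\eps2^{-n}$ is a supermartingale until $R$ is reached. It starts at $\eps$ and is at least $1$ on $R$. So, $R$ is reached with probability at most $\eps$, which gives (G2). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t-unb}]
The positive claims follow from Lemma~\ref{l-pos}~a). Assume (i), (ii), or MD-determinacy. Then $\Gdia$ contains no $\Diamond$-gap, so $f$ is lower semicontinuous. A constant $f$ satisfies (iii) with $r=\lambda=0$. If $f$ has just one finite value $f(z)$, then $f(x_{<n}z)=f(z)$ for all $x,n$, and semicontinuity makes $f$ constant.

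Otherwise, $g=f-\inf f$ satisfies \eqref{eq-rec}, and hence
\begin{equation}\label{eq-iter}
 g(x_{<n}z)=\sum_{i<n}\Lambda(x_{<i})\,r(x_i)+\Lambda(x_{<n})\,g(z)\qquad\text{whenever }g(z)<\infty.
\end{equation}
Choosing $z$ so that the last term is below $1/n$, we obtain $g(x)\leq\Acc_{r,\lambda}(x)$ by semicontinuity. If $g(x)<\infty$, then taking $z=x_{\geq n}$ gives the reverse inequality, which is trivial otherwise. This proves (iii).

Finally, suppose that $r(c)=0$ and $\lambda(c)>1$, and fix $z$ with $0<g(z)<\infty$. Let Player~$\Diamond$ choose one of two vertices of Player~$\Box$. From each of them, Player~$\Box$ can exit to the word $z$, or pass through color $c$ to the other one. If his MD strategy exits somewhere, Player~$\Diamond$ starts there and holds $g$ to $g(z)$. If it never exits, the outcome is $g(c^\omega)=0$. Against an MD strategy of Player~$\Diamond$, he obtains $\lambda(c)g(z)>g(z)$ by exiting only at the other vertex. So, there is no MD-value. \qed
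\end{proof}

Lemma~\ref{l-lsc} uses infinite branching, so $\Gfin$ needs a different argument. Let $f$ be normalized and satisfy \eqref{eq-rec}. Then $r+\lambda\leq1$. Put $A=\Acc_{r,\lambda}$ and $\Lambda(x)=\lim_n\Lambda(x_{<n})$. By \eqref{eq-iter},
\[
 A\quad\leq\quad f\quad\leq\quad A+\Lambda.
\]
The dual payoff $1-f$ satisfies \eqref{eq-rec} with $r'=1-r-\lambda$ and the same $\lambda$, and $\Acc_{r',\lambda}=1-A-\Lambda$. Thus, duality exchanges the two bounds. We show that one of them must be attained \emph{on all words simultaneously}.

\begin{lemma}\label{l-match}
Let $f$ be normalized and satisfy \eqref{eq-rec}.
\begin{itemize}
\item[a)] If $f\neq A$, then finite-memory strategies do not suffice for Player~$\Box$ in some game with $V_\Diamond=\emptyset$.
\item[b)] If $f\neq A$ and $f\neq A+\Lambda$, then $\Gfin$ contains a $\Box$-gap and a $\Diamond$-gap.
\end{itemize}
\end{lemma}
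\begin{proof}
Let $\ell(u)$ be the sum of $1-\lambda(c)$ over the letters $c$ of a finite or infinite word $u$. Since $0\leq r\leq1-\lambda$, equation \eqref{eq-rec} gives
\begin{equation}\label{eq-lip}
 |f(uz)-f(z)|\leq\ell(u)\qquad\text{for all }u\in C^*,\ z\in C^\omega.
\end{equation}
If $\Lambda(x)>0$, then $\ell(x_{\geq n})\to0$, and $f(x_{\geq n})\to(f(x)-A(x))/\Lambda(x)$ by \eqref{eq-iter}. By taking suffixes, we obtain the following.
\begin{itemize}
\item If $f\neq A$, there is $\xi>0$ such that for every $\delta>0$ some word $x$ has $f(x)\geq\xi$ and $\ell(x)\leq\delta^2$.
\item If $f\neq A+\Lambda$, there is $\theta<1$ such that for every $\delta>0$ some word $y$ has $f(y)\leq\theta$ and $\ell(y)\leq\delta^2$.
\end{itemize}
Below, $\delta$ is sufficiently small, $x,y$ are such words, and $Z$ is the value of $\ell$ on the colors that a run produces before entering a lottery.

\smallskip
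a) We adapt the standard counterexample for safety objectives (see, e.g., \cite{KMSW}). At $v$, Player~$\Box$ selects some $n\geq0$. With probability $h_n=\ell(x_n)/\delta+\delta2^{-n-1}$, the play enters a lottery of mean $\delta$. Otherwise, it returns to $v$ through color $x_n$. Selecting $0,1,2,\ldots$ in turn yields at least $(1-2\delta)\xi$.

Under a finite-memory strategy, each round enters the lottery with probability bounded away from~$0$, so this happens almost surely. A round adds at most $\delta h_n$ to $Z$, and the expected sum of the $h_n$ over all rounds is the probability of entering the lottery. Hence $\Exp[Z]\leq\delta$, and the expected payoff is at most $2\delta$ by \eqref{eq-lip}.

\smallskip
b) By duality, it suffices to find a $\Box$-gap. Fix $\theta<a<b<1$ and put $\rho=\xi/2$. Let \emph{win} and \emph{lose} be lotteries of means $b$ and $a$. The game has two parts.

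The first part is a chain $e_1\to e_2\to\cdots$ of vertices of Player~$\Diamond$, where $e_i$ has color $x_{i-1}$ and $e_1$ is initial. Player~$\Diamond$ may leave the chain at any $e_i$. The play then moves to \emph{level} $i$ with probability $\rho$, and otherwise enters a lottery of mean $\rho$.

The second part is a variant of the turn-based Big Match of \cite{KMST}. Level $0$ leads to \emph{win}. At level $i\geq1$, Player~$\Box$ selects a \emph{stake} $p\in\{2^{-j-2}:1\leq j\leq i\}$, and Player~$\Diamond$ then gives one of two answers.
\begin{itemize}
\item \emph{Down}: the play enters \emph{lose} with probability $p$, and otherwise moves to level $i-1$.
\item \emph{Up}: the play enters \emph{win} with probability $p$. Failing that, it enters \emph{win} with probability $\ell(y_i)/\delta$. Failing that too, it moves to level $i+1$ through color $y_i$.
\end{itemize}
Transitions of probability $0$ are omitted. The game is finitely-branching, and every run produces infinitely many colors. As in a), the levels contribute at most $\delta$ to $\Exp[Z]$, so $\Exp[Z]\leq2\delta$ under all strategies.

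Let $X$ be the mean of the lottery entered by a run. Put $X=\xi$ on the run that stays in the chain, and $X=0$ on all other runs that enter no lottery. By \eqref{eq-lip}, $\Exp[f]\geq\Exp[X]-2\delta$. For $t\in[0,1]$, write
\[
 m(t)\ =\ (1-\rho)\rho+\rho\big(a+t(b-a)\big)\ \leq\ \xi.
\]

Let $\sigma^*$ always stake $2^{-j-2}$, where $j$ is the least level visited so far. We claim that from every level, $\sigma^*$ enters \emph{win} with probability at least $3/8$. The stakes never decrease, so \emph{win} or \emph{lose} is entered almost surely. As $\sigma^*$ is deterministic, a strategy of Player~$\Diamond$ amounts to a random sequence of answers, and we may fix this sequence. A down step from the least level visited so far occurs at most once per level, so these steps enter \emph{lose} with total probability at most $\sum_{j\geq1}2^{-j-2}=1/4$. Match every other down step, say from $i+1$ to $i$, with the most recent up step from $i$ to $i+1$. This matching is injective. The two steps have the same stake, and the up step, being earlier, is reached with at least the same probability. Thus $\Pr(\mathit{lose})\leq1/4+\Pr(\mathit{win})$, which proves the claim.

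Consequently, $\sigma^*$ secures $\Exp[X]\geq m(3/8)$. Against a fixed MR strategy, the probability of staying in the chain does not depend on Player~$\Box$. So, Fact~\ref{f-orn}~a) gives an MD strategy with $\Exp[X]\geq m(3/8)-\delta$. Hence, (G2) holds for $\beta=m(3/8)-3\delta$, and $\sigma^*$ secures~$\beta$.

For (G1), we use the dichotomy of Nowak and Raghavan \cite{NR}. Let $p_i$ be the expected stake of a given MR strategy at level~$i$. If $\sum_ip_i=\infty$, choose $n$ with $\prod_{i\leq n}(1-p_i)\leq\delta$, leave the chain at $e_n$, and always answer down. The expected payoff is at most $m(\delta)+2\delta$. Otherwise, choose $n$ with $\sum_{i\geq n}p_i\leq\delta$, leave at $e_n$, and always answer up. From level $n$, \emph{win} is entered with probability at most $2\delta$, and the only other outcome pays $f(x_{<n}y_{\geq n})\leq\theta+2\delta^2\leq a$. The expected payoff is at most $m(2\delta)+2\delta$. Thus, (G1) holds with $\alpha=m(0)+4\delta$, which is below $\beta$ for small~$\delta$. \qed
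\end{proof}

\begin{proof}[of Theorem~\ref{t-bnd}]
Lemma~\ref{l-pos} gives (vi)$\Rightarrow$(v). Here we exchange the players if $f=a-\Acc_{r,\lambda}$, and note that $r$ is bounded because $f$ is. As HR-values exist, (v) implies (i)--(iv).

Assume one of (i)--(iv). We may suppose that $f$ is non-constant and normalized. The class $\Gfin\subseteq\G$ cannot contain both kinds of gaps. By Lemmas~\ref{l-aff} and~\ref{l-match}~b), either $f=A$ or $f=A+\Lambda=1-\Acc_{r',\lambda}$. This settles $\Gfin$.

Suppose that $\G\supseteq\Gdia$. Under (iii), Lemma~\ref{l-match}~a) gives $f=A$. Under (i), (ii), or (iv), $\Gdia$ contains no $\Diamond$-gap, and $f=A$ as in the proof of Theorem~\ref{t-unb}. If $\G=\Gall$, this argument applies to $1-f$ as well, so $f=A+\Lambda$ and $\Lambda\equiv0$. This forces $\sup\lambda<1$, since otherwise some $x$ satisfies $\lambda(x_n)\geq1-2^{-n-2}$ for all $n$, and then $\Lambda(x)>0$. \qed
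\end{proof}

The results about memory rest on three further lemmas, proved in Appendices~\ref{a-baire}, \ref{a-aut}, and~\ref{a-three}.

\begin{lemma}\label{l-baire}
Let $f$ be bounded, and let $B$ be a countable set of non-empty finite words such that $f^u=f$ for all $u\in B$. If $f$ takes two different values on infinite concatenations of words from $B$, then finite-memory strategies do not suffice for Player~$\Box$ in $\Gfin$.
\end{lemma}

\begin{lemma}\label{l-aut}
Let $C$ be finite and $f$ normalized. If $k$-mode strategies suffice for Player~$\Box$ in $\Gfin$, then $f=\A$ for a weak reward automaton $\A$ with at most $k$ states. If they suffice in $\Gall$, then $\A$ has no neutral cycle. If $f$ is $\{0,1\}$-valued, then so are $r,\lambda,\tau$.
\end{lemma}

\begin{lemma}\label{l-three}
If $f=\A$ for a weak reward automaton with $k$ states, then deterministic $3k$-mode strategies suffice for Player~$\Box$ in $\Gfin$.
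\end{lemma}

Theorem~\ref{t-tail} follows from Lemma~\ref{l-baire} and its dual, by taking for $B$ the letters of two words with different payoffs.

\begin{proof}[of Theorem~\ref{t-mem} and Corollary~\ref{c-weak}]
Constant payoffs are trivial, so let $f$ be normalized. Item a) follows from Lemmas~\ref{l-aut} and~\ref{l-three} and duality, and so does the necessity of the automaton in b).

Suppose that $\A$ has no neutral cycle, and form the product of a game with $\A$. Color each product vertex by the transition of $\A$ taken there if this transition is not neutral, and leave all other vertices blank. Every run still produces infinitely many colors, and the payoff has the form \eqref{eq-acc} with $\sup\lambda<1$. The MD strategies of Lemma~\ref{l-pos}~b) become strategies with modes $Q$. This proves b).

A continuous $f$ is a uniform limit of functions that depend only on the first $N$ colors, for some $N$. Such a function is computed without neutral cycles, by storing $N-1$ colors and then paying out with $\lambda=0$. So, b) gives one implication of c). The other follows from Lemma~\ref{l-lsc} and its dual.

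For the corollary, take the automaton of Lemma~\ref{l-aut} and let the states with $\tau=1$ accept. Redirect each non-neutral transition to an accepting sink if $r=1$, and to a rejecting sink if $r=0$. The result is weak and recognizes $W$. Conversely, a deterministic weak automaton is a weak reward automaton with $\lambda\equiv1$ and $r\equiv0$. \qed
\end{proof}

\section{Conclusions}

We have shown that the total accumulated reward is, up to weights and an additive constant, the only proper payoff for which $\Diamond$-finitely-branching games are determined without memory. For bounded payoffs, the classification extends to finitely-branching and general games and, over finitely many colors, to bounded memory. Three questions are left open. We have not classified unbounded payoffs for $\Gfin$ and $\Gall$. We do not know which payoffs admit finite memory in $\Gfin$ when its size may depend on the game and on $\eps$, beyond the restriction in Lemma~\ref{l-baire}. Finally, the factor $3$ in Theorem~\ref{t-mem}~a) may not be optimal.

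\newpage
\appendix
\begin{center}{\huge\bfseries Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{l-pos}}\label{a-pos}

Extend $r,\lambda$ to vertices, with $r=0$ and $\lambda=1$ at blank ones. The payoff of a run $v_0v_1\cdots$ is then $\sum_n\Lambda_nr(v_n)$, where $\Lambda_n=\prod_{i<n}\lambda(v_i)$. For $Y\in[0,\infty]^V$, let $OY(s)$ be the supremum, infimum, or mean of $Y$ over the successors of $s$, according to whether $s$ is in $V_\Box$, $V_\Diamond$, or $V_\bigcirc$. Define the monotone operator
\[
 LY(s)\ =\ r(s)+\lambda(s)\cdot OY(s).
\]
For $\sigma\in\MR_\Box$, define $O_\sigma$ and $L_\sigma$ in the same way, using the mean under $\sigma$ on $V_\Box$.

\smallskip
a) All infima are over finite sets, so $L$ and $L_\sigma$ commute with suprema of increasing sequences. Their least fixed points are therefore $K=\sup_nL^n0$ and $W_\sigma=\sup_nL_\sigma^n0$.

Consider the expected sum of the first $n$ terms of the payoff from $v$. By induction on $n$, it is at least $L^n_\sigma0(v)$ if Player~$\Box$ uses $\sigma$. It is at most $K(v)$ if Player~$\Diamond$ always moves to a fixed successor minimizing $K$. Thus, $\sigma$ secures $W_\sigma$, and an MD strategy of Player~$\Diamond$ secures $K$. It remains to find strategies $\sigma$ for which $W_\sigma(v)$ approaches $K(v)$.

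Take finite sets $S_m\uparrow V$ and numbers $\gamma_m\uparrow1$ in $(0,1)$. Put $Y_0=0$ and $Y_{m+1}=\gamma_m^2\cdot\mathbf 1_{S_m}\cdot LY_m$. By induction, these vectors are finite-valued, finitely supported, increasing, and at most $K$. Their supremum is a fixed point of $L$, so it equals $K$. Fix $m$ and write $Y=Y_m$ and $\gamma=\gamma_m$. Then $Y\leq\gamma^2LY$.

Let $\sigma_D$ be an MD strategy choosing successors that maximize $Y$. Let $\sigma_R$ follow $\sigma_D$ with probability $\gamma$, and otherwise use a positive distribution on all successors. Both strategies satisfy
\begin{equation}\label{eq-strict}
 Y\ \leq\ \gamma\,L_\sigma Y.
\end{equation}
We claim that $W_\sigma\geq Y$, provided that $W_\sigma$ is positive on the support of $Y$. Otherwise, the minimum $\theta$ of $W_\sigma/Y$ over this finite set lies in $(0,1)$. At a vertex $s$ attaining it, we get the contradiction
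\[
 W_\sigma(s)=L_\sigma W_\sigma(s)\geq L_\sigma(\theta Y)(s)\geq\theta L_\sigma Y(s)\geq\theta Y(s)/\gamma>W_\sigma(s).
\]

It remains to check positivity. For $\sigma=\sigma_R$, induction shows that $L^n0$ and $L^n_\sigma0$ have the same support. So, $W_\sigma$ is positive wherever $K$ is.

Now let $\sigma=\sigma_D$, and assume that $r(c)>0$ whenever $\lambda(c)>1$. If positivity fails, choose $s$ maximizing $Y$ among the vertices where $W_\sigma=0$. Then $Y(s)>0$ and $r(s)=0$, hence $\lambda(s)\leq1$. By \eqref{eq-strict}, $\lambda(s)>0$, and therefore $O_\sigma W_\sigma(s)=0$. Depending on the owner of $s$, this means that $W_\sigma$ vanishes at the successor chosen by $\sigma$, at some successor, or at all successors. In each case, $O_\sigma Y(s)\leq Y(s)$ by the choice of $s$. Now \eqref{eq-strict} gives $Y(s)\leq\gamma Y(s)$, a contradiction.

\smallskip
b) Put $\bar\lambda=\sup_{c\in C}\lambda(c)$ and $b=\sup r/(1-\bar\lambda)$. By the Knaster--Tarski theorem, $L$ has a fixed point $K\in[0,b]^V$. Choose $\eta_s>0$ with $\sum_{s\in V}\eta_s\leq\eta$. Let $\sigma\in\MD_\Box$ move from $s$ to a successor where $K\geq OK(s)-\eta_s$. By induction, for all $\pi$ and $n$,
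\[
 K(v)\ \leq\ \Exp^{\sigma,\pi}_v\Big[\sum_{i<n}\Lambda_i\big(r(v_i)+\eta_{v_i}\big)+\Lambda_nK(v_n)\Big].
\]
Cut a run after each colored vertex. No vertex repeats within a piece, since there are no blank cycles, and $\Lambda_i\leq\bar\lambda^j$ in piece number $j\geq0$. Hence, $\Lambda_n\to0$ and $\sum_i\Lambda_i\eta_{v_i}\leq\eta/(1-\bar\lambda)$ on every run. So, $\sigma$ secures $K(v)-\eta/(1-\bar\lambda)$. Symmetrically, an MD strategy of Player~$\Diamond$ secures $K(v)+\eta/(1-\bar\lambda)$. \qed

\section{Proof of Lemma~\ref{l-baire}}\label{a-baire}

We treat $B$ as the set of colors, since a vertex of color $u\in B$ can be replaced with a path spelling $u$ followed by a blank copy of that vertex. Then $f$ is a non-constant prefix-independent Borel function on the Polish space $B^\omega$.

Each set $\{f>t\}$ has the Baire property. If it is not meager, it is comeager in some cylinder $uB^\omega$, and hence comeager by prefix-independence. It follows that $f$ equals a constant $t^*$ on a comeager set. Fix dense open sets $U_1\supseteq U_2\supseteq\cdots$ with $f=t^*$ on their intersection, and a word $x$ with $f(x)\neq t^*$.

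Enumerate $B^*$ as $u_1,u_2,\ldots$ For each $n\geq1$, extend $x_{<n}$ to a finite word $b_n$ such that $u_jb_nB^\omega\subseteq U_n$ for all $j\leq n$. This is possible by using the density and openness of $U_n$ once for each $j$. We obtain the following property.
\begin{itemize}
\item[$(*)$] If, for infinitely many $n$, a word has a prefix $u_jb_n$ with $j\leq n$, then its payoff is~$t^*$.
\end{itemize}
A \emph{ladder} is a chain $d_1\to d_2\to\cdots$ of vertices of one player, where $d_n$ has color $x_{n-1}$. From $d_n$, its owner may also take \emph{exit $n$}, a path that spells the rest of $b_n$. Staying on a ladder forever pays $f(x)$.

\paragraph{Case 1: $f(x)<t^*$.}
Take one ladder of Player~$\Box$. After exit $n$, the play continues with the word $x$ with probability $2^{-n}$, and otherwise returns to $d_1$. By taking sufficiently fast growing exits, Player~$\Box$ returns infinitely often with probability arbitrarily close to $1$, and then receives $t^*$ by $(*)$. Under a finite-memory strategy, the probability of returning to $d_1$ is below $1$ for each of the finitely many modes. So, there are almost surely finitely many returns, and the payoff is $f(x)$.

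\paragraph{Case 2: $f(x)>t^*$.}
We turn the game $H$ of Fact~\ref{f-kmst}~a) into a finitely-branching game $G$ in three steps.
\begin{itemize}
\item Every target vertex leads to the word $x$.
\item On every transition $e=(h,h')$ with $h\notin R$, we insert a separate ladder of Player~$\Diamond$, all of whose exits lead to $h'$.
\item If $h\notin R$ has infinitely many successors, then $h\notin V_\Box$. We replace its choice with a chain of vertices of the same owner, colored $x_0,x_1,\ldots$ The $j$-th vertex either selects the $j$-th transition of $h$ or moves on. For stochastic $h$, we use the conditional probabilities that reproduce its distribution.
\end{itemize}

Let Player~$\Box$ copy his almost surely winning strategy from $H$. Any opponent in $G$ can be simulated by a randomized opponent in $H$, who continues arbitrarily if the simulated play stays in a chain or ladder forever. So, almost surely, the play in $G$ reaches $R$ or stays in a chain or ladder. Either way it pays $f(x)$, and Player~$\Box$ secures $f(x)$.

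Now let $\sigma$ be a finite-memory strategy in $G$, and let $\eps>0$. A transition $e=(h,h')$ and an exit $n$ of its ladder determine a path from $h$ to $h'$, on which Player~$\Box$ makes no choice after $h$. Let $P_{e,n}$ be the product of the update matrices of $\sigma$ along this path. By compactness, the sequence $(P_{e,n})_n$ has an accumulation point $P_e$. The initial distribution and moves of $\sigma$, together with the updates $P_e$, form a finite-memory strategy $\bar\sigma$ in $H$. Choose $\bar\pi$ such that $R$ is reached with probability at most $\eps$ under $(\bar\sigma,\bar\pi)$.

Let $\pi$ select the transitions of $H$ as $\bar\pi$ does. When it enters a ladder for the $i$-th time, say the ladder of $e$ after producing the word $u_j$, it takes an exit $n\geq\max\{i,j\}$ such that each row of $P_{e,n}$ is within total variation distance $\eps2^{-i}$ of the corresponding row of $P_e$. The two plays can be coupled so that their vertices of $H$ and their modes agree with probability at least $1-\eps$. Hence, $R$ is reached with probability at most $2\eps$ under $(\sigma,\pi)$. Almost all other runs traverse infinitely many ladders and pay $t^*$ by $(*)$. As $\eps$ was arbitrary, $\sigma$ secures at most $t^*<f(x)$. \qed

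\section{Proof of Lemma~\ref{l-aut}}\label{a-aut}

Let $Q$ be the set of normalizations of the non-constant residuals of $f$. We first show that $|Q|\leq k$. Suppose that $f^{u_0},\ldots,f^{u_k}$ have distinct normalizations. By Lemma~\ref{l-lin}, there are $d>0$ and, for all $i<j$, lotteries $\mu_{ij},\nu_{ij}$ with
\[
 f^{u_i}(\mu_{ij})\geq f^{u_i}(\nu_{ij})+d,\qquad f^{u_j}(\nu_{ij})\geq f^{u_j}(\mu_{ij})+d.
\]
Consider a game in which chance spells a uniformly chosen word among $u_0,\ldots,u_k$ and arrives at a common vertex $s$. There it draws a pair $i<j$ uniformly, and Player~$\Box$ chooses between $\mu_{ij}$ and $\nu_{ij}$. An optimal strategy takes the better lottery for the word that was spelled.

Under a $k$-mode strategy, each word $u_i$ leads to some mode $m_i$ at $s$ with probability at least $1/k$. We have $m_i=m_j$ for some $i<j$. Given this mode and this pair, the choice has the same distribution after $u_i$ as after $u_j$. The strategy therefore falls short of the optimum by at least $d/\big(k(k+1)\binom{k+1}{2}\big)$. This bound does not depend on the strategy, a contradiction.

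Put $q_0=f$. For $q\in Q$ and $c\in C$, let $r(q,c)=\inf q^c$ and $\lambda(q,c)=\sup q^c-\inf q^c$. Let $\Delta(q,c)$ be the normalization of $q^c$, or $q$ if $q^c$ is constant. Then $r+\lambda\leq1$ and
\begin{equation}\label{eq-aut}
 q^c\ =\ r(q,c)+\lambda(q,c)\cdot\Delta(q,c).
\end{equation}
Let $B_q$ be the set of non-empty words leading from $q$ to $q$ by neutral transitions. By \eqref{eq-aut}, $q^u=q$ for all $u\in B_q$. Finite-memory strategies suffice for Player~$\Box$ in $\Gfin$ also for the payoff $q$, because any game can be preceded by a path spelling a word that defines $q$. By Lemma~\ref{l-baire}, $q$ is constant on infinite concatenations of words from $B_q$. Let $\tau(q)$ be this constant, or $0$ if $B_q=\emptyset$. If neutral paths labeled $u$ and $u'$ lead from $q$ to $q'$ and back, then
\[
 \tau(q)=q((uu')^\omega)=q'((u'u)^\omega)=\tau(q').
\]
So, we have defined a weak reward automaton $\A$. Iterating \eqref{eq-aut} gives
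\[
 f(x)\ =\ \sum_{i<n}\Lambda_i\,r(q_i,x_i)+\Lambda_n\,q_n(x_{\geq n}).
\]
If $\Lambda_n\not\to0$, then for all large $n$, the later transitions are neutral and $q_n$ recurs infinitely often. In that case $q_n(x_{\geq n})=\tau(q_n)$. Hence $f=\A$. If $f$ is $\{0,1\}$-valued, then so are all $q\in Q$, and therefore also $r,\lambda,\tau$.

Finally, let $k$ modes suffice in $\Gall$, and suppose that $u\in B_q$. By the dual of Lemma~\ref{l-lsc}, $q$ is upper semicontinuous. Since $q(u^nz)=q(z)$ for all $n$ and $z$, we get $q(u^\omega)=1$. Take the game of Lemma~\ref{l-match}~a) for the payoff $q$, with the word $u$ in place of each color $x_n$ and with $h_n=\delta2^{-n-1}$. Its value is at least $1-\delta$, but every finite-memory strategy yields $\delta$. For $\delta<1/2$, this is a contradiction. \qed

\section{Proof of Lemma~\ref{l-three}}\label{a-three}

Given $G\in\Gfin$, we first turn the weights into probabilities. The game $G'$ has absorbing vertices $\top,\bot$ and, for each vertex $s$ of $G$ and $q\in Q$, a stochastic vertex $[s,q]$ and a vertex $(s,q)$ with the same owner as $s$. From $(s,q)$, the play moves to the vertices $[s',q]$ as in $G$. If $s$ is blank, $[s,q]$ leads to $(s,q)$. If $s$ has color $c$, it leads to $\top$ with probability $r(q,c)$, to $(s,\Delta(q,c))$ with probability $\lambda(q,c)$, and otherwise to $\bot$. Vertices inherit $\tau$ from their states, with $\tau(\top)=1$ and $\tau(\bot)=0$. The payoff $\varphi$ of a run is the limit inferior of $\tau$ along it.

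Before absorption, a history of $G'$ from $[v,q_0]$ is determined by its projection to $G$. So, strategies transfer between the games, and corresponding strategies satisfy $\Exp[\varphi]=\Exp[\A]$. A deterministic $3$-mode strategy in $G'$ gives a deterministic $3k$-mode strategy in $G$. We show that the former suffice in $G'$.

Along neutral transitions, $\tau$ changes at most $k-1$ times, and each non-neutral transition causes absorption with probability bounded away from $0$. Hence, the expected number of changes of $\tau$ is at most a constant $D$, for all strategies. Let $K$ be the vector of HR-values of $G'$. As $\varphi$ ignores finite prefixes, $K(s)$ is the maximum, minimum, or mean of $K$ over the successors of $s$, according to its owner.

Fix $0<\eps\leq1/2$. For each value $t$ of $\tau$, put
\[
 U_t\ =\ \{s:\ \tau(s)=t,\ K(s)>t+\eps\}.
\]
The \emph{exit game} on $U_t$ pays $K(s')$ if $s'$ is the first vertex visited outside $U_t$, and $0$ if there is none. We claim that its value at $s\in U_t$ is at least $K(s)$. Take the strategy of Fact~\ref{f-sub} for some $\eta<\eps$. Against any opponent, the conditional expectation of $\varphi$ exceeds $t+\eps-\eta$ while the play is in $U_t$. By L\'evy's zero-one law, it converges almost surely to $\varphi$, which equals $t$ on runs staying in $U_t$. So, $U_t$ is left almost surely. The opponent could switch to a nearly optimal strategy at that moment, and hence $\Exp[K(s')]\geq K(s)-\eta$. This proves the claim.

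Replacing each exit vertex $s'$ with a coin of bias $K(s')$ makes the exit game a finitely-branching reachability game. By Fact~\ref{f-kmst}~b), a deterministic $2$-mode strategy $\sigma_t$ secures $K(s)-\eps^2$ in it from every $s\in U_t$.

Our strategy has one \emph{idle} mode and two modes shared by all the $\sigma_t$. When idle, it moves to a successor maximizing $K$. Whenever it is idle at a vertex $s$ with $K(s)>\tau(s)+2\eps$, it instead starts a \emph{phase}: it plays $\sigma_{\tau(s)}$ from the initial mode until $U_{\tau(s)}$ is left. Then it is idle again, and possibly starts another phase at once.

Fix an opponent, and divide the play into \emph{rounds}, each being one idle step or one phase. Let $X_j$ be the value of $K$ at the start of round $j$, and let $I_j$ indicate that this round is a phase. After a phase that never ends, put $X_j=I_j=0$. Conditionally on the play before round $j$, the expectation of $X_{j+1}-X_j$ is at least $-\eps^2I_j$.

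A phase in which $\tau$ does not change decreases $X$ by at least $\eps$, and any other phase increases it by at most $1$. Writing $N_m=\sum_{j<m}I_j$, we obtain
\[
 -\eps^2\,\Exp[N_m]\ \leq\ \Exp\Big[\sum_{j<m}I_j(X_{j+1}-X_j)\Big]\ \leq\ -\eps\,\Exp[N_m]+2D.
\]
Thus $\Exp[N_m]\leq4D/\eps$, and $\Exp[X_m]\geq X_0-4D\eps$ for all $m$.

In particular, almost surely there are finitely many phases and finitely many changes of $\tau$. If the last phase never ends, then $\varphi\geq0=\lim_jX_j$. Otherwise, the play is eventually idle, so that $K\leq\tau+2\eps$ and $\tau=\varphi$ from some point on. In both cases, $\varphi\geq\limsup_jX_j-2\eps$. Fatou's lemma, applied to $1-X_j$, now gives
\[
 \Exp[\varphi]\ \geq\ X_0-(4D+2)\,\eps.
\]
Here $X_0$ is the value of the initial vertex, and $\eps$ is arbitrarily small. \qed

\end{document}
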